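# Predicting the Step Length of Quasi-Newton Methods on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the parameter $t$ of the Shanno–Kettler updates rescales the search vector without turning it. This paper asks how well $t$ can be chosen, from past iterations alone, so that the exact step length equals one. We treat positive definite quadratics, in any dimension, whose spectrum lies in a known interval. One stable rule bounds the sum of the $p$th powers of the step errors by $C(1+\Lambda)$, for every subset $E$ of the interval with arcsine measure $\omega>0$ and every $p>2/\omega$. Here $\Lambda$ measures, logarithmically, how thinly the spectral measure of the initial gradient covers $E$. If $E$ is known, $p=2/\omega$ is attained, and the minimax number of errors of size at least $\delta$ has exact order $\Lambda\delta^{-2/\omega}$ for small $\delta$ and large $\Lambda$. No claim of practical efficiency is made.

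**I. Introduction.** A quasi-Newton method for minimizing $f$ forms the search vector $s^{(K)}=-H^{(K)}g^{(K)}$ from the gradient $g^{(K)}$ at $x^{(K)}$. It then moves to the minimizer $x^{(K+1)}=x^{(K)}+\alpha^{(K)}s^{(K)}$ on that line. Write $\sigma=x^{(K+1)}-x^{(K)}$ and $y=g^{(K+1)}-g^{(K)}$. Shanno and Kettler [16] study the updates

$$H^{(K+1)}=H^{(K)}+t\,\frac{\sigma\sigma'}{\sigma'y}+\frac{((1-t)\sigma-H^{(K)}y)((1-t)\sigma-H^{(K)}y)'}{((1-t)\sigma-H^{(K)}y)'y}.\tag{1}$$

With $a=g^{(K)\prime}H^{(K)}g^{(K)}$, $b=g^{(K+1)\prime}H^{(K)}g^{(K+1)}$ and $\tau=\alpha^{(K)}t-\alpha^{(K)}+1$, they prove that

$$H^{(K+1)}g^{(K+1)}=\psi_{K+1}\Big(H^{(K)}g^{(K+1)}+\frac ba H^{(K)}g^{(K)}\Big),\qquad \psi_{K+1}=\frac{\tau a}{\tau a+b},\tag{2}$$

and that the update is stable, meaning that it preserves positive definiteness, exactly when $\psi_{K+1}>0$. Every positive value is available, with $\psi_{K+1}=1$ corresponding to $t=\infty$, the BFGS update. They observe that a well-chosen $t$ would make the next line search unnecessary, and they test five heuristic choices.

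We ask how well *any* choice can do. Call a *rule* a method of selecting a stable $t$ from the points, function values and gradients computed so far, and measure its error by

$$\Delta_K=\frac{|\alpha^{(K)}-1|}{\alpha^{(K)}+1}.$$

By Dixon's theorem [5], the rule does not affect the iterates, so this is purely a problem of prediction. For smooth uniformly convex functions of a fixed number of variables, $t=\infty$ gives $\alpha^{(K)}\to1$ as a by-product of superlinear convergence [4]. That says nothing about a large problem before the Hessian has been learned. Liu and Vander Wiel [11] estimate step lengths from a statistical model of the Hessian. The bounds below need no such model.

Throughout, $f$ is a quadratic on $R^n$ or on a real Hilbert space, and $H^{(0)}=I$. The Hessian $A$ is positive definite with spectrum in a known interval $[m,L]$, where $0\le m<L$. Let $\mu$ be the spectral measure of $A$ for the vector $g^{(0)}/\|g^{(0)}\|$, and let $\lambda$ be the arcsine probability measure on $[m,L]$. For a measurable set $E\subset[m,L]$ put

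$$\Lambda_N(E)=\sup\Big\{\int_E\log P\,d\lambda:\ \deg P\le 2N+1,\ P>0\text{ on }[m,L],\ \int P\,d\mu=1\Big\}.\tag{3}$$

This number is nonnegative. It is small when no polynomial can be large on $E$ without being detected by $\mu$.

Section II reduces the choice of $t$ to forecasting the Schur parameters of $\mu$. Section III constructs a single rule such that, if $g^{(N+1)}\neq0$,

$$\sum_{K=1}^N\Delta_K^p\le C(\omega,p)\,(1+\Lambda_N(E))\quad\text{whenever }\lambda(E)\ge\omega>0,\ p>2/\omega.\tag{4}$$

The constant is independent of the dimension, of $N$ and of the condition number, and the rule is not told $E$. Section IV shows that no rule can achieve $p<2/\omega$ or a sublinear dependence on $\Lambda_N(E)$. Section V gives consequences. For example, suppose that an $n\times n$ Hessian has eigenvalue gaps $O(1/n)$ throughout some fixed interval, and that the initial gradient has a uniformly random direction. Then, with high probability, all but $O(\log n)$ of the first $cn$ step lengths lie within any fixed tolerance of one. The eigenvalues outside that interval are arbitrary.

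The closest earlier results are in spectral theory. When $E=[m,L]$, Szegő's theorem shows that a constant forecast has square-summable errors if $\Lambda_N(E)$ is bounded. The Rakhmanov–Denisov theorem [3] gives convergence of the recurrence coefficients when the absolutely continuous part fills the essential spectrum and this is an interval. For general sets there is Remling's Oracle Theorem [15], which grew out of Kotani's theory [8] and is extended in [1], [2]. Given a set of positive measure supporting absolutely continuous spectrum, and a tolerance, it provides a function of finitely many past coefficients that eventually predicts the next one.

That oracle is obtained by compactness, depends on the set, and has no rate. Its hypothesis excludes every finite matrix. Inequality (4) needs no absolutely continuous spectrum, holds at every finite time, and has a sharp exponent. In exchange, our rule uses the whole past. As Remling points out, a finite window cannot serve all sets at once.

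**II. Representation of $\alpha^{(K)}$ by Schur Parameters.** We begin with the known relation to conjugate gradients [13]. Let

$$d^{(0)}=-g^{(0)},\qquad d^{(K+1)}=-g^{(K+1)}+\frac{\|g^{(K+1)}\|^2}{\|g^{(K)}\|^2}d^{(K)},\qquad \gamma_K=\frac{\|g^{(K)}\|^2}{d^{(K)\prime}Ad^{(K)}}.$$

With $\psi_0=1$, we have

$$s^{(K)}=\psi_Kd^{(K)},\qquad \alpha^{(K)}=\gamma_K/\psi_K.\tag{5}$$

Indeed, suppose that (5) holds through step $K$. Then $g^{(K+1)}$ is a conjugate gradient residual, so it is orthogonal to $g^{(0)},\dots,g^{(K)}$. The span of these vectors contains the range of $H^{(K)}-I$. Hence $H^{(K)}g^{(K+1)}=g^{(K+1)}$, $b=\|g^{(K+1)}\|^2$ and $a=\psi_K\|g^{(K)}\|^2$, and (2) gives (5) at step $K+1$. Since $H^{(K)}-I$ has finite rank, the stability criterion of [16] also applies in Hilbert space.

Let $J$ be the Jacobi matrix of $\mu$, and $J_K$ its leading section of order $K$. The standard Lanczos relations [12] are

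$$\frac1{\gamma_K}=\frac{\det J_{K+1}}{\det J_K}=J_{K+1,K+1}-J_{K,K+1}^2\gamma_{K-1},\qquad J_{K,K+1}=\frac{\|g^{(K)}\|}{\gamma_{K-1}\|g^{(K-1)}\|},\tag{6}$$

with $1/\gamma_0=J_{1,1}$. Thus, when $\psi_K$ has to be chosen, the entries $J_{k,k}$ and $J_{k,k+1}$ are known for $k\le K$.

Put $r=(L-m)/4$. Identify $\xi=(L+m)/2+2r\cos\theta$ with the two points $z=e^{\pm i\theta}$. Sets and measures on $[m,L]$ become symmetric sets and measures on the unit circle, and $\lambda$ becomes $d\theta/2\pi$. For functions on the circle, $\|\cdot\|$ denotes the norm of $L^2(\lambda)$.

Let $\mathcal S$ be the set of analytic functions on the unit disc that are bounded by one and have real Taylor coefficients. Probability measures $\mu$ correspond bijectively to functions $h\in\mathcal S$ through

$$\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\mu=\frac{1+zh(z)}{1-zh(z)}.$$

A *word* is a finite sequence $u=(c_0,\dots,c_{k-1})$ of numbers in $(-1,1)$, called its letters. Define

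$$T_cG=\frac{c+zG}{1+czG},\qquad T_u=T_{c_0}\circ\cdots\circ T_{c_{k-1}},\qquad h_u=T_u0.$$

We use the following classical facts [17, Chapters 1–3 and §13.1].

(i) $T_u\mathcal S$ consists of the $h\in\mathcal S$ whose first $k$ Taylor coefficients agree with those of $h_u$. Equivalently, their measures have the same moments through degree $k$. This set is convex and closed in $L^2$. If the measure of $h$ has more than $k$ points of support on the circle, then $h\in T_u\mathcal S$ for exactly one word of length $k$. Its letters are the first $k$ *Schur parameters* of $h$.

(ii) For fixed $|z|=1$, the map $G(z)\mapsto(T_uG)(z)$ is an automorphism of the disc. There is a rational $R_u\in\mathcal S$ with $\max|R_u|<1$ such that, on the circle,

$$1-|T_uG|^2=\frac{(1-|h_u|^2)(1-|G|^2)}{|1+zR_uG|^2}.\tag{7}$$

(iii) The measure of $h_u$ is $d\lambda/P_u$, where $P_u=|1-zh_u|^2/(1-|h_u|^2)$ is a polynomial in $\xi$ of degree at most $k$, positive on $[m,L]$. Its Schur parameters are the letters of $u$ followed by zeros.

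(iv) If $G$ has the infinite sequence of parameters $c_j$, then $\int\log(1-|G|^2)\,d\lambda=\sum_j\log(1-c_j^2)$.

(v) With $c_{-1}=-1$, the Geronimus relations hold:

$$\begin{aligned}J_{k+1,k+1}&=\tfrac12(L+m)+r\big[(1-c_{2k-1})c_{2k}-(1+c_{2k-1})c_{2k-2}\big],\\ J_{k+1,k+2}^2&=r^2(1-c_{2k-1})(1-c_{2k}^2)(1+c_{2k+1}).\end{aligned}$$

If $g^{(N+1)}\ne0$, then $\mu$ has at least $N+2$ points of support in $[m,L]$, hence at least $2N+2$ on the circle. Its parameters $c_0,\dots,c_{2N}$ therefore lie in $(-1,1)$. We write $\rho(\zeta,\zeta_1)=|\zeta-\zeta_1|/|1-\bar\zeta\zeta_1|$ for the pseudohyperbolic distance, which is invariant under automorphisms of the disc.

**THEOREM 1.** *Let $g^{(N+1)}\neq0$ and $1\le K\le N$. The parameters $c_0,\dots,c_{2K-1}$ are known when $\psi_K$ is chosen. They determine an affine function $\ell_K:(-1,1)\to(m,L)$, of slope $r(1-c_{2K-1})$, such that*

$$\alpha^{(K)}=\frac1{\psi_K\,\ell_K(c_{2K})}.\tag{8}$$

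*For any $\hat c\in(-1,1)$, the choice $\psi_K=1/\ell_K(\hat c)$ is stable and gives $\Delta_K\le\rho(c_{2K},\hat c)$.*

*Proof.* By (v), the known entries of $J$ determine $c_0,\dots,c_{2K-1}$, and conversely. By (6) and (v), $1/\gamma_K=\ell_K(c_{2K})$ with $\ell_K$ affine of the stated slope. Then (5) gives (8).

For any $c\in(-1,1)$, the measure with parameters $c_0,\dots,c_{2K-1},c,0,0,\dots$ has infinite support in $[m,L]$. Its section $J_{K+1}$ therefore has spectrum in $(m,L)$. Since $1/\ell_K(c)$ is the last diagonal entry of $J_{K+1}^{-1}$, we get $\ell_K(c)\in(m,L)$.

In particular, $\ell_K(c)$ is a nonnegative combination of $1+c$ and $1-c$. Hence, with $c=c_{2K}$, the step $\alpha^{(K)}=\ell_K(\hat c)/\ell_K(c)$ lies between $(1+\hat c)/(1+c)$ and $(1-\hat c)/(1-c)$. These two numbers lie on opposite sides of one. The larger divided by the smaller equals $(1+\rho)/(1-\rho)$, where $\rho=\rho(c,\hat c)$. So both $\alpha^{(K)}$ and its reciprocal are at most $(1+\rho)/(1-\rho)$, which says that $\Delta_K\le\rho$. Q.E.D.

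We next express (3) through the parameters. Define

$$S_E(h)=-\int_E\log(1-|h|^2)\,d\lambda\ \ge0,\qquad S_E(u)=S_E(h_u).$$

Juxtaposition of words denotes concatenation, and $0^k$ is a word of $k$ zeros.

**LEMMA 1.** *For all words $u,v$ and every $E$:*

(a) $S_E(uv)\ge S_E(u)+S_E(v)-\log4$;

(b) $S_E(u0^kv)\to S_E(u)+S_E(v)$ *as* $k\to\infty$;

(c) *if $u$ consists of the first $2N+1$ parameters of $\mu$, then* $|\Lambda_N(E)-S_E(u)|\le2$.

*Proof.* If $G\in\mathcal S$ and $\sup|G|<1$, then $\log|1+zG|^2$ has mean zero on the circle and is at most $\log4$. Its integral over $E$ therefore has absolute value at most $\log4$. Since $h_{u0^kv}=T_u(z^kh_v)$, (7) gives

$$S_E(u0^kv)=S_E(u)+S_E(v)+\int_E\log|1+z^{k+1}R_uh_v|^2\,d\lambda.$$

Taking $k=0$ proves (a). The functions $\log(1+z^{k+1}R_uh_v)$ are uniformly bounded and vanish to order $k+1$ at the origin. They thus tend weakly to zero in $L^2$, which proves (b).

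For (c), the formula in (iii) shows that $\int_E\log P_u\,d\lambda$ differs from $S_E(u)$ by at most $\log4$. The measures $\mu$ and $d\lambda/P_u$ have the same moments through degree $2N+1$. So $P_u$ is admissible in (3), and every admissible $P$ satisfies

$$\int_E\log(P/P_u)\,d\lambda\le\frac1e\int\frac P{P_u}\,d\lambda=\frac1e .$$

Finally, $\log4+1/e<2$. Q.E.D.

**III. Choosing the Parameter $t$.** A *forecaster* assigns a number in $(-1,1)$ to each word. Its error on $w=(c_0,\dots,c_{k-1})$ is

$$\operatorname{Err}_p(w)=\sum_{i<k}\rho(c_i,\hat c_i)^p,$$

where $\hat c_i$ is the number assigned to $(c_0,\dots,c_{i-1})$. Theorem 1 turns a forecaster into a rule, by taking $\psi_K=1/\ell_K(\hat c_{2K})$ and solving (2) for $t$. If an observed parameter equals $\pm1$, the rule takes $t=\infty$. This does not happen for $K\le N$ when $g^{(N+1)}\ne0$.

Our forecasts come from interpolants of least norm. Such interpolants were studied in [6], and the use of $L^2$ convergence of Schur functions to control their parameters is familiar from [7].

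Call a closed convex set $\mathcal C\subset\mathcal S$ containing $0$ *$(p,B)$-admissible* if for each $h\in\mathcal C$ there is a measurable weight $\chi$ with

$$0\le\chi\le1,\qquad\int\chi\,d\lambda=\frac2p,\qquad-\int_{\chi>0}\chi\log(1-|h|^2)\,d\lambda\le B.\tag{9}$$

The forecaster belonging to $\mathcal C$ keeps a current word $u$, initially empty, for which $\mathcal C\cap T_u\mathcal S\neq\emptyset$. It proceeds as follows.

1. Find the element $h^u=T_uG$ of least norm in $\mathcal C\cap T_u\mathcal S$, and forecast $\hat c=G(0)$.
2. On seeing the true letter $c$, replace $u$ by $uc$ if $\mathcal C\cap T_{uc}\mathcal S\ne\emptyset$. Otherwise *restart*, by replacing $u$ with the empty word.

By (9), $|h^u|<1$ on a set of positive measure. Hence $G\neq\pm1$, and $\hat c\in(-1,1)$.

**LEMMA 2.** *Let $\mathcal C$ be $(p,B)$-admissible and put $C_0=2p(2e^B)^p$. At a step with no restart,*

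$$\rho(c,\hat c)^p\le C_0\big(\|h^{uc}\|^2-\|h^u\|^2\big).$$

*Proof.* Write $h_1=h^u=T_uG_1$ and $h_2=h^{uc}=T_uG_2$, so that $G_1(0)=\hat c$ and $G_2(0)=c$. Since $h_1$ has least norm in a convex set containing $h_2$,

$$\|h_2-h_1\|^2\le\|h_2\|^2-\|h_1\|^2.\tag{10}$$

Let $\Phi(\zeta)=(\zeta-\hat c)/(1-\hat c\zeta)$ and $U=\frac12(\Phi\circ G_2-\Phi\circ G_1)$. Then $U$ is analytic, $|U|\le1$, and $|U(0)|=\frac12\rho(c,\hat c)$. At almost every point of the circle where $|h_1|<1$, (ii) and the invariance of $\rho$ give

$$|U|\le\rho(\Phi\circ G_1,\Phi\circ G_2)=\rho(h_1,h_2)\le\frac{2|h_2-h_1|}{1-|h_1|^2}.$$

We may assume $c\neq\hat c$. Take the weight $\chi$ belonging to $h_1$. We use the subharmonicity of $\log|U|$, then $\log|U|\le0$, and then Jensen's inequality for the probability measure $\frac p2\chi\,d\lambda$:

$$\begin{aligned}\log\frac{\rho(c,\hat c)}2&\le\int\log|U|\,d\lambda\le\int\chi\log|U|\,d\lambda\\&\le B+\int\chi\log(2|h_2-h_1|)\,d\lambda\le B+\frac1p\log\big(2p\|h_2-h_1\|^2\big).\end{aligned}$$

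Now apply (10). Q.E.D.

Between restarts these estimates telescope. The near additivity of $S_E$ limits the number of restarts.

**THEOREM 2.** *For $0<\omega\le1$ and $p>2/\omega$ there is a forecaster such that*

$$\operatorname{Err}_p(w)\le C(\omega,p)\,(1+S_E(w))\tag{11}$$

*for all words $w$ and all $E$ with $\lambda(E)\ge\omega$. For a given $E$ with $\lambda(E)=\omega$, there is a forecaster satisfying (11) for that set with $p=2/\omega$.*

*Proof.* Suppose that $\mathcal C$ is $(p,B)$-admissible and contains every $h\in\mathcal S$ with $S_E(h)\le3$. If there are $M$ restarts, write $w=u_1\cdots u_Mu_{M+1}$, where each of $u_1,\dots,u_M$ ends with a letter causing a restart. By Lemma 2 and $\|h\|\le1$, each of the $M+1$ pieces contributes at most $C_0+1$ to the error.

For $i\le M$ we have $h_{u_i}\notin\mathcal C$, so $S_E(u_i)>3$. Lemma 1(a) gives $S_E(w)\ge M(3-\log4)\ge M$. Thus (11) holds with constant $C_0+1$, and it remains to exhibit $\mathcal C$.

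For a given $E$, take $\mathcal C=\{h\in\mathcal S:S_E(h)\le3\}$. This set is convex, and it is closed by Fatou's lemma. Condition (9) holds with $p=2/\omega$, $B=3$ and $\chi$ the indicator of $E$.

For the first assertion, put $q=(\omega-2/p)/3\in(0,1)$ and

$$\mathcal C=\Big\{h\in\mathcal S:\int(1-|h|^2)^q\,d\lambda\ge2/p\Big\}.$$

This set is closed and contains $0$. It is convex because $(1-|\zeta|^2)^q$ is concave on the disc. Take for $\chi$ the multiple of $(1-|h|^2)^q$ with integral $2/p$; the multiplier is at most one. Since $-\eta^q\log\eta\le1/(eq)$ for $0<\eta\le1$, (9) holds with $B=1/(eq)$. Finally, $\eta^q\ge1+q\log\eta$. So if $\lambda(E)\ge\omega$ and $S_E(h)\le3$, then

$$\int(1-|h|^2)^q\,d\lambda\ge\omega-3q=2/p,$$

and $h\in\mathcal C$. Q.E.D.

To remove the dependence on $\omega$ and $p$, we use the weighted majority method [10] at each accuracy level. The levels are reconciled by intersecting intervals, in the manner of Lepski [9].

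**LEMMA 3.** *Given forecasters $F_1,F_2,\dots$, there is a forecaster $F$ such that, for all $j$, all $p\ge1$ and all words $w$,*

$$\operatorname{Err}^F_p(w)\le3\cdot4^p\big(j+2\operatorname{Err}^{F_j}_p(w)\big).$$

*Proof.* For $k\ge1$, let $n_{jk}$ count the letters so far on which $F_j$ has erred by more than $2^{-k}$ in the distance $\rho$. Give $F_j$ the weight $2^{-j-n_{jk}}$, and let $\nu_k$ be the smallest weighted median of the current forecasts. Put $I_k=\{c\in(-1,1):\rho(c,\nu_k)\le2^{-k}\}$, a compact interval.

If the next letter falls outside $I_k$, then forecasters carrying at least half the weight err by more than $2^{-k}$. The total weight, initially one and never increasing, is then multiplied by at most $3/4$. If this happens $n_k$ times, then $2^{-j-n_{jk}}\le(3/4)^{n_k}$, so

$$n_k\le3(j+n_{jk}).$$

Let $F$ forecast a point $\hat c$ lying in every nonempty set of the form $I_1\cap\dots\cap I_i$. Such a point exists by compactness. If the true letter $c$ lies in all the $I_k$, then $\hat c=c$. Otherwise let $k$ be the first index with $c\notin I_k$. Then $\rho(c,\hat c)\le4\cdot2^{-k}$: this is trivial for $k=1$, and for $k>1$ both points lie in $I_{k-1}$. Therefore

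$$\operatorname{Err}^F_p(w)\le4^p\sum_k2^{-kp}n_k\le3\cdot4^p\Big(j+\sum_k2^{-kp}n_{jk}\Big).$$

An error of size $\rho$ made by $F_j$ contributes at most $2\rho^p$ to the last sum. Q.E.D.

**THEOREM 3.** *There is one rule, depending only on $m$ and $L$, with the following property. For every positive definite quadratic with spectrum in $[m,L]$, and every $N$ with $g^{(N+1)}\ne0$, inequality (4) holds simultaneously for all $E$, $\omega$ and $p$ specified there.*

*For each given $E$ with $\lambda(E)=\omega>0$, there is also a rule for which*

$$\sum_{K=1}^N\Delta_K^{2/\omega}\le C(\omega)\,(1+\Lambda_N(E))$$

*for all such quadratics and $N$.*

*Proof.* Apply Lemma 3 to the forecasters of Theorem 2 for all rational pairs $(\omega_1,p_1)$ with $0<\omega_1\le1$ and $p_1>2/\omega_1$. Given $\omega$ and $p>2/\omega$, choose such a pair with $\omega_1\le\omega$ and $p_1\le p$. Since $\rho\le1$, the combined forecaster satisfies (11), with a new constant depending only on $\omega$ and $p$.

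Now take $w=(c_0,\dots,c_{2N})$. Theorem 1 gives $\sum_{K=1}^N\Delta_K^p\le\operatorname{Err}_p(w)$, and Lemma 1(c) gives $S_E(w)\le\Lambda_N(E)+2$. This proves (4). The second assertion follows in the same way from the second part of Theorem 2. Q.E.D.

**IV. Limits on Any Choice of $t$.** We construct a word that costs only about $\varepsilon^2$ in $S_E$, although its first letter is of size $\varepsilon^\omega$. Copies of it are then placed far apart, as in Pearson's sparse potentials [14], with signs chosen to defeat the rule.

**LEMMA 4.** *If $\lambda(E)=\omega>0$ and $0<\varepsilon\le\frac12$, there is a word $v$ whose first letter $c^*$ is at least $\varepsilon^\omega/2$, and for which $S_E(v)=S_E(-v)\le2\varepsilon^2$.*

*Proof.* Let $h$ be the outer function with $h(0)>0$ and with modulus $\varepsilon$ on $E$ and $\frac12$ elsewhere on the circle. By symmetry, $h\in\mathcal S$. Moreover,

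$$h(0)=\varepsilon^\omega2^{\omega-1}\ge\varepsilon^\omega/2,\qquad S_E(h)\le-\log(1-\varepsilon^2)\le\tfrac43\varepsilon^2.$$

Write $h=T_{v_k}G_k$, where $v_k$ consists of the first $k$ parameters of $h$. The series in (iv) converges for $h$, so (iv) applied to $G_k$ shows that $\|G_k\|\to0$. The function $\log|1+zR_{v_k}G_k|^2$ has mean zero and is at most $2|G_k|$. Hence (7) gives

$$S_E(v_k)\le S_E(h)-\int_E\log|1+zR_{v_k}G_k|^2\,d\lambda\le S_E(h)+2\|G_k\|.$$

Take $v=v_k$ with $k$ large. Its first letter is $h(0)$. Finally, $h_{-v}=-h_v$. Q.E.D.

**THEOREM 4.** *Let $\lambda(E)=\omega>0$, $\delta_0=(L-m)/(20L)$, $0<\delta\le\delta_0/2$ and $\Lambda\ge6$. There are an integer $N$ and finitely many positive definite quadratics on $R^{N+2}$, each with spectrum in $[m,L]$, $g^{(N+1)}\neq0$ and $\Lambda_N(E)\le\Lambda$, with the following property. Every rule has, on one of them, $\Delta_K\ge\delta$ for at least*

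$$\frac\Lambda6\Big(\frac{\delta_0}\delta\Big)^{2/\omega}$$

*indices $K\le N$.*

*Proof.* Put $\varepsilon=(\delta/\delta_0)^{1/\omega}\le\frac12$ and $M=\lceil\Lambda/(6\varepsilon^2)\rceil$. Take $v$ from Lemma 4, and consider the $2^M$ words

$$w=0^{k_1}(\pm v)\,0^{k_2}(\pm v)\cdots0^{k_M}(\pm v).$$

Choose $k_1,k_2,\dots\ge1$ successively so that the $i$th block $\pm v$ begins at an even index $2K_i$ and raises $S_E$ by at most $3\varepsilon^2$, for every choice of signs. This is possible by Lemma 1(b), since there are finitely many sign patterns. Append a zero if necessary to make the length odd, say $2N+1$. This does not change $h_w$.

For each $w$, let $A$ be the section of order $N+2$ of the Jacobi matrix of $d\lambda/P_w$. Put $f(x)=\frac12x'Ax+x_1$ and $x^{(0)}=0$. The spectrum of $A$ lies in $(m,L)$. The measure $\mu$ has $N+2$ atoms and has the same moments as $d\lambda/P_w$ through degree $2N+3$. Thus $g^{(N+1)}\ne0$, the first $2N+1$ parameters of $\mu$ are $w$, and Lemma 1(c) gives

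$$\Lambda_N(E)\le2+3M\varepsilon^2\le2+\Lambda/2+3/4\le\Lambda.$$

Since $A$ is tridiagonal, the points, values and gradients through step $K$ depend only on $A_{k,k}$ and $A_{k,k+1}$ for $k\le K$. They therefore depend only on $c_0,\dots,c_{2K-1}$. In particular, a rule chooses $\psi_{K_i}$ without knowledge of the $i$th and later signs.

At $K=K_i$ we have $c_{2K-1}=0$. By Theorem 1, the two numbers $\ell_K(\pm c^*)$ lie in $(0,L)$ and differ by $2rc^*$. Their logarithms differ by at least $2rc^*/L$. By (8), one of the two signs gives $|\log\alpha^{(K)}|\ge rc^*/L$. For that sign, since $rc^*/(2L)\le1/8$,

$$\Delta_K=\tanh\big(\tfrac12|\log\alpha^{(K)}|\big)\ge\tanh\frac{rc^*}{2L}\ge\frac{(L-m)c^*}{10L}\ge\delta_0\varepsilon^\omega=\delta.$$

Choosing the signs in this way, one after another, produces $M$ such indices. Q.E.D.

The second part of Theorem 3 bounds the number of indices with $\Delta_K\ge\delta$ by $C(\omega)(1+\Lambda)\delta^{-2/\omega}$. For given $E$, and $\delta$ and $\Lambda$ as in Theorem 4, the minimax number of such indices, over all dimensions and all $N$, therefore has exact order $\Lambda\delta^{-2/\omega}$. The constants depend only on $\omega$ and $m/L$. Letting $\delta\to0$ shows that (4) fails for every rule when $p<2/\omega$.

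**V. Consequences and Discussion.** In this section the rule is the single rule of Theorem 3. We first bound $\Lambda_N(E)$ under a hypothesis suited to matrices.

**COROLLARY 1.** *Let $N\ge1$, and let $Y\subset[m,L]$ be a closed interval of positive length $|Y|$. Suppose that every closed subinterval of $Y$ of length $|Y|/(300N)$ has $\mu$-measure at least $\eta>0$. Let $E$ be the middle half of $Y$, and let $p>2/\lambda(E)$. Then $\Delta_K\ge\delta$ for at most*

$$C\,\delta^{-p}\log(2/\eta)$$

*indices $K\le N$, where $C$ depends only on $\lambda(E)$ and $p$.*

*Proof.* The hypothesis gives $\mu$ at least $N+2$ points of support, so $g^{(N+1)}\ne0$. By Theorem 3 it suffices to show that $P\le2/\eta$ on $E$ for each $P$ admissible in (3). Note that every subinterval in the hypothesis contains a point where $P\le1/\eta$.

Fix $\xi_0\in E$, put $D=2N+1\le3N$, and consider

$$Q(\theta)=P\big(\xi_0+\tfrac14|Y|\sin\theta\big)\cos^D\theta.$$

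This is a trigonometric polynomial of degree at most $2D$. Its maximum modulus $Q^*$ is attained at some $\theta^*\in[-\pi/2,\pi/2]$. Since $Q$ vanishes to order $D$ at $\pm\pi/2$, Taylor's formula and Bernstein's inequality give

$$|Q(\pm\pi/2+\theta)|\le Q^*\frac{(2D|\theta|)^D}{D!}\le Q^*(2e|\theta|)^D.$$

Hence $|\theta^*|\le\pi/2-1/(2e)$.

Take the interval of length $1/(4D)$ that starts at $\theta^*$ and runs in the direction of zero. On it $\cos\theta>1/6$, and $|Q|\ge Q^*/2$ by Bernstein's inequality. Its image under $\theta\mapsto\xi_0+\frac14|Y|\sin\theta$ is a subinterval of $Y$ of length at least $|Y|/(96D)\ge|Y|/(300N)$. Therefore $Q^*/2\le1/\eta$, and $P(\xi_0)=Q(0)\le2/\eta$. Q.E.D.

Suppose now that $A$ is $n\times n$ with $n\ge3$, and that each of these subintervals contains an eigenvalue. Gaps of size $O(1/n)$ in $Y$ allow $N$ to be a fixed fraction of $n$. If the direction of $g^{(0)}$ is uniformly distributed, then each of its normalized eigencomponents has modulus below $n^{-5/2}$ with probability at most $n^{-2}$. So we may take $\eta=n^{-5}$ with probability at least $1-1/n$. This gives the $O(\log n)$ bound stated in Section I. Since $m=0$ is allowed, the bound is uniform in the smallest eigenvalue.

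**COROLLARY 2.** *If the absolutely continuous part of $\mu$ has positive density on a set of $\lambda$-measure $\omega>0$, then $\sum_K\Delta_K^p<\infty$ for every $p>2/\omega$. In particular, $\alpha^{(K)}\to1$.*

*Proof.* Choose $\eta>0$ so that $E=\{d\mu/d\lambda\ge\eta\}$ has measure greater than $2/p$. Every admissible $P$ satisfies $\int_E\log P\,d\lambda\le\int_EP\,d\lambda\le1/\eta$. Thus $\Lambda_N(E)$ is bounded in $N$, and (4) applies. Q.E.D.

Absolute continuity is not needed for convergence on average. If $\Lambda_N(E)=o(N)$ for one set of positive measure, then (4) gives $\alpha^{(K)}\to1$ along a set of indices of density one. By the proof of Corollary 1, this includes purely atomic measures for which the subintervals of some fixed interval have mass at least a fixed power of their length.

These conclusions concern a regime in which $H^{(K)}$ need not approximate $A^{-1}$ at all. The choice $t=\infty$ gives $\alpha^{(K)}=\gamma_K$ there, which need not approach one or even converge. The step lengths are predictable because the Schur parameters cannot vary freely unless $\mu$ becomes thin on every set of positive measure.

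The results have three limitations. First, they concern quadratics in exact arithmetic. The iteration analyzed still takes the exact step, and what is bounded is the correction to the unit trial step. Second, the rule involves convex programs in function space and its constants are large, so no numerical advantage is claimed. Third, the endpoint $p=2/\omega$ is proved only for a rule that knows $E$.

---

1. J. Breuer, E. Ryckman & M. Zinchenko, "Right limits and reflectionless measures for CMV matrices," *Comm. Math. Phys.*, v. 292, 2009, pp. 1–28.

2. S. L. Carvalho & D. C. P. Freitas, "The Oracle Theorem for matrix-valued Jacobi operators," arXiv:2607.03507, 2026.

3. S. A. Denisov, "On Rakhmanov's theorem for Jacobi matrices," *Proc. Amer. Math. Soc.*, v. 132, 2004, pp. 847–852.

4. J. E. Dennis, Jr. & J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, v. 28, 1974, pp. 549–560.

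5. L. C. W. Dixon, "Quasi-Newton algorithms generate identical points," *Math. Programming*, v. 2, 1972, pp. 383–387.

6. C. Foias, A. E. Frazho & W. S. Li, "On $H^2$ minimization for the Carathéodory–Schur interpolation problem," *Integral Equations Operator Theory*, v. 21, 1995.

7. S. Khrushchev, "Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$," *J. Approx. Theory*, v. 108, 2001, pp. 161–248.

8. S. Kotani, "Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators," *Stochastic Analysis*, North-Holland, Amsterdam, 1984, pp. 225–247.

9. O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, v. 35, 1990, pp. 454–466.

10. N. Littlestone & M. K. Warmuth, "The weighted majority algorithm," *Inform. and Comput.*, v. 108, 1994, pp. 212–261.

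11. C. Liu & S. A. Vander Wiel, "Statistical quasi-Newton: a new look at least change," *SIAM J. Optim.*, v. 18, 2007, pp. 1266–1285.

12. G. Meurant & Z. Strakoš, "The Lanczos and conjugate gradient algorithms in finite precision arithmetic," *Acta Numer.*, v. 15, 2006, pp. 471–542.

13. L. Nazareth, "A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 794–800.

14. D. B. Pearson, "Singular continuous measures in scattering theory," *Comm. Math. Phys.*, v. 60, 1978, pp. 13–36.

15. C. Remling, "The absolutely continuous spectrum of Jacobi matrices," *Ann. of Math.*, v. 174, 2011, pp. 125–171.

16. D. F. Shanno & P. C. Kettler, "Optimal conditioning of quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 657–664.

17. B. Simon, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2, Amer. Math. Soc., Providence, R.I., 2005.
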